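# Solution sets and convergence rates in group sparse optimization via $\ell_{p,q}$ regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how flat a minimum of the $\ell_{p,q}$ regularized least squares problem ($0<q<1\le p\le 2$) can be. For $p=1$, every local minimum satisfies a third-order growth condition, and the proximal gradient method approaches it at the sharp rates $O(k^{-3})$ in value and $O(k^{-1})$ in distance. No assumption on active groups is needed. For every rational $p\in(1,2]$ and rational $q$, in contrast, each nonempty compact real algebraic set occurs, up to homeomorphism, as the set of global minima. The problem is then complete for the existential theory of the reals, and the exponent in the convergence rate can be exponentially small in the dimension. Rationality of $q$ is necessary: for the same $p$ and irrational $q$, there are only finitely many global minima.

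**Key words.** Group sparse optimization, $\ell_{p,q}$ regularization, growth condition, universality, proximal gradient method.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\lambda>0$, and let $\mathcal G_1,\dots,\mathcal G_r$ partition $\{1,\dots,n\}$. Hu, Li, Meng, Qin and Yang [8] studied the $\ell_{p,q}$ regularization problem
$$\min_{x\in\mathbb R^n}F(x):=\|Ax-b\|_2^2+\lambda\sum_{i=1}^r\|x_{\mathcal G_i}\|_p^q.\tag{1.1}$$
Its *solution set* is the set of its global minima. For a stepsize $v<\frac12\|A\|_2^{-2}$, their proximal gradient method (PGM-GSO) can be written as
$$x^{k+1}\in\operatorname{Arg}\min_x\Big\{F(x)+\tfrac12\|x-x^k\|_S^2\Big\},\qquad S:=\tfrac1vI-2A^\top A\succ0,\tag{1.2}$$
where $\|x\|_S^2:=x^\top Sx$. Unless stated otherwise, $0<q<1$.

### 1.1 $\ell_q$ regularization problems

When all groups are singletons, (1.1) is strongly NP-hard [4], yet its minima are very regular. Each local minimum satisfies a second-order growth condition, there are finitely many of them, and the proximal gradient method converges to them linearly [8, 9]. The reason, found in [8], is that $t^q$ has a negative fourth derivative.

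### 1.2 Group sparse optimization

In [8], this argument yields linear convergence for $p=1$, provided that the limit is a local minimum whose nonzero groups are *active*, that is, have no zero component. In the convex case $q=1$, an error bound gives linear convergence for all $p\in[1,2]$ [21]. Later work on $q<1$ proves convergence for group models [20], or obtains rates for $\ell_q$ models from an assumed Kurdyka–Łojasiewicz exponent [19]. We know of no sharp rate without the activeness assumption, and no description of the solution sets for $p>1$.

### 1.3 The aim of the paper

We ask how much of this automatic regularity survives grouping. In particular, can the solution set contain a curved continuum? This is a stringent requirement. Along the continuum, finitely many fractional powers of norms must cancel a convex quadratic exactly, and the valley so created must be globally minimal.

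### 1.4 Main contributions

(i) For all rational $p\in(1,2]$ and $q\in(0,1)$, every nonempty compact real algebraic set is homeomorphic to a solution set of (1.1). The group sizes depend only on $p$ and $q$ (Theorem 3.1). This includes the $\ell_{2,1/2}$ model, which performs best in the simulations of [8].

(ii) For the same $p,q$, the decision version of (1.1) is $\exists\mathbb R$-complete, although the $\ell_{p,0}$ problem that it relaxes is in NP. Moreover, PGM-GSO can converge as slowly as $k^{-2^{-\Omega(n)}}$ (Corollaries 3.1 and 3.2).

(iii) For rational $p>1$ and irrational $q$, the solution set is always finite (Theorem 3.2).

(iv) For $p=1$, every local minimum has growth order at most three. This gives sharp rates whose exponents do not depend on the dimension (Theorem 4.1).

Result (i) is of the type proved by Mnëv [13] for point configurations and by Kapovich and Millson [10] for linkages. Result (iii) uses Ax's theorem, as Wang [18] and Okuno [14] did for modes of Gaussian mixtures. Results (i) and (ii) concern specially constructed data, and we leave them open for $p>2$ and for irrational $p$.

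### 1.5 The organization of the paper

Section 2 constructs one instance whose solution set is a circle. Section 3 derives (i) and (ii) from it and proves (iii). Section 4 treats $p=1$.

## 2 A circle of global minima

In this section, $p\in(1,2]$ and $q\in(0,1)$ are rational. The construction has two ingredients. Approximation gives an objective that is nearly stationary along a closed curve and steep across it. Additional components then remove the remaining error exactly.

Write $p=\nu/\alpha$ in lowest terms and put $\beta:=\nu-\alpha$. Thus $\alpha>\beta\ge1$ if $p<2$, and $\alpha=\beta=1$ if $p=2$. Put $\gamma:=q/p$, and fix a positive integer $\mu$ with $\mu\gamma\in\mathbb Z$. For vectors of any length, let
$$\varphi(x):=\tfrac2q\|x\|_p^q,\qquad\sigma(x):=(|x_l|^{p-1}\operatorname{sign}x_l)_l,\qquad\text{so that}\quad\nabla\varphi(x)=2\|x\|_p^{q-p}\sigma(x).$$
We write $B_f(x;\bar x):=f(x)-f(\bar x)-\langle\nabla f(\bar x),x-\bar x\rangle$. The letters $c,C$ denote positive constants. Convexity of $t^{\gamma-1}$ gives, for any $\gamma\in(0,1)$,
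$$t^\gamma\ge1+\gamma(t-1)-(t-1)^2\qquad(t\ge0).\tag{2.1}$$

### 2.1 Functions and kernels on the circle

Let $\mathbb T:=\{z=e^{i\theta}\}$, $\mathsf c:=\cos\theta$ and $\mathsf s:=\sin\theta$. Derivatives on $\mathbb T$ are taken with respect to the angle. Let $\mathcal P$ be the ring of real trigonometric polynomials with rational coefficients, and let $\mathcal P_n$ consist of those of degree at most $n$.

An integer $\rho\ge8$ and a number $\epsilon_1\in(0,\frac12]$ will be fixed in Proposition 2.1. We use the submultiplicative norm $\|f\|:=\sum_k|\hat f_k|\rho^{|k|}$. For vectors of functions, $\|f\|^2:=\sum_l\|f_l\|^2$. Let $\mathcal D$ consist of the finite products of elements $\chi\in\mathcal P$ with $\|\chi-1\|\le\epsilon_1$, and set
$$\mathcal R:=\{f/D:\ f\in\mathcal P,\ D\in\mathcal D\}.$$

A *kernel* is a finite sum $K(z,w)=\sum f_l(z)g_l(w)$ with $f_l,g_l\in\mathcal R$. It is *polynomial* if these factors lie in $\mathcal P$. Its diagonal is $\operatorname{dg}K(z):=K(z,z)$, and its norm is $\|K\|:=\sum|\hat K_{kl}|\rho^{|k|+|l|}$. The norm $\|K\|_\circ$ is defined in the same way with $\rho/4$ in place of $\rho$.

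A kernel is *positive definite on* a finite-dimensional space $\mathcal W$ if it equals $\zeta(z)^\top M\zeta(w)$, where $\zeta$ is a basis of $\mathcal W$ and $M\succ0$. It is *exact* if $\operatorname{dg}\partial_1K=\Lambda'$ for some $\Lambda\in\mathcal R$, which we normalize by $\Lambda(1)=0$. Finally,
$$\Delta(z,w):=(\mathsf c(z)-\mathsf c(w))^2+(\mathsf s(z)-\mathsf s(w))^2=-(z-w)^2/(zw).$$

If a rational linear system has a real solution in positive definite matrices, then it has arbitrarily close rational ones. We refer to this as *rounding*.

**Lemma 2.1.**

(i) *For each $n$, there is a quadrature rule for the mean over $\mathbb T$ that is exact up to degree $n$, has positive rational weights, and has nodes in $\mathbb T\cap\mathbb Q(i)$, one of which is $1$.*

(ii) *Every positive $f\in\mathcal P_{2n}$ is the diagonal of a kernel positive definite on $\mathcal P_n$. Every kernel positive definite on $\mathcal W\subset\mathcal R$ is a sum of terms $f(z)f(w)$ with $f\in\mathcal W$.*

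(iii) *For an exact kernel, $\|\Lambda\|\le2\|K\|$. If $\operatorname{dg}K=\operatorname{dg}\partial_1K=0$, then $K=\Delta U$ for a kernel $U$ with $\|U\|_\circ\le C\|K\|$, and $U$ is polynomial if $K$ is.*

(iv) *Let $\delta\in(0,1)$ be rational. Every $f\in\mathcal P$ sufficiently close to $1$ equals $N^{-1}\sum_{l=1}^{N'}f_l^\nu$, where $f_l\in\mathcal P$, $\|f_l-1\|\le\delta$, $|N'/N-1|\le\delta$, and $N$ is the $2\nu$-th power of an integer.*

*Proof.* (i) The origin is interior to the convex hull of the points $(z,\dots,z^n)$, $z\in\mathbb T$. It therefore remains interior when $z$ is restricted to the dense set $\mathbb T\cap\mathbb Q(i)$.

(ii) Apply the Fejér–Riesz theorem to $f-\epsilon$, add a multiple of $\sum_{|k|\le n}z^kw^{-k}$, and round. The second claim holds because a rational positive semidefinite matrix is the Gram matrix of rational vectors.

(iii) The first bound follows termwise from $|k|\rho^{|k+l|}\le|k+l|\rho^{|k|+|l|}$ for $k+l\ne0$. In the second claim, the numerator of $K$ is divisible by $(z-w)^2$. Cauchy's estimates bound $U$ by $C\|K\|$ on $2/\rho\le|z|,|w|\le\rho/2$, and hence bound $\|U\|_\circ$.

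(iv) Using (i), average $(1+\delta\rho^{-k}\cos(k\theta-\phi))^\nu$ over $\phi$ against the density $1\pm\cos\phi$. The result is $c_0\pm c_1\cos k\theta$, with $c_0\le2^\nu$ and $c_1\ge\delta\rho^{-k}$. Sines are obtained likewise. Hence the nonconstant part of $f$ is matched by a positive rational combination of such powers, of total weight $O(\|f-1\|/\delta)$. Assign the remaining constant to $1^\nu$ and take a common denominator. ∎

### 2.2 Exact correction of small errors

The next proposition is the main tool. Its vectors $h_j$ will be additional components of the $j$-th group, and $2y_j$ will be the corresponding gradient of the penalty. The essential point is that the norms of the $h_j$ do not depend on the error $G$.

**Proposition 2.1.** *One can choose $\rho,\epsilon_1$, constants $\epsilon_0,C_0>0$, a polynomial kernel $G_*$, and $N_j,d_j\in\mathcal P$ $(j\le J)$, with each $N_j$ a $\mu$-th power in $\mathcal D$, so that the following holds.*

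*For every exact kernel $G$ with $\|G\|\le\epsilon_0$ and every finite $\mathcal E\subset\mathcal R$, there are $\kappa\in\mathcal R$, vectors $h_j,y_j$ over $\mathcal R$ and a kernel $H$ such that*
$$H(z,w)+\sum_j\langle h_j(z),y_j(w)\rangle=G_*(z,w)+G(z,w)+\kappa(w),\tag{2.2}$$
$$\|h_j\|_p^p=d_j,\qquad y_j=N_j^{\gamma-1}\sigma(h_j),\qquad\operatorname{dg}H\le C_0\qquad\text{on }\mathbb T.\tag{2.3}$$
*Here $H$ is positive definite on a space containing $\mathcal E$, $\kappa$ and the entries of all $y_j$. If $p<2$, then $J=1$, $N_1=1$, $d_1$ is constant and $h_1$ has positive entries.*

*Proof for $p<2$.* Put $T(f):=f(z)^\alpha f(w)^\beta$. Let $\Sigma_n$ consist of the finite sums of $T(f)$ with $f\in\mathcal P_n$ positive, and let $\Sigma:=\bigcup_n\Sigma_n$. Each $\Sigma_n$ is closed under positive rational multiples, and $\Sigma_n\Sigma_{n'}\subseteq\Sigma_{n+n'}$. Thus $\mathcal A:=\Sigma-\Sigma$ is a ring. As in the theory of preordered rings [11], we look for an order unit.

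*Step 1: an order unit.* For positive $f\in\mathcal P_n$, the average of $T(f)$ over simultaneous rotations is
$$[f]=\sum_{|k|\le\beta n}\widehat{(f^\alpha)}_k\,\overline{\widehat{(f^\beta)}_k}\,(z/w)^k.$$
By Lemma 2.1(i), $[f]\in\Sigma_n$, and $C[f]-T(f)\in\Sigma_n$ for some $C$.

Take $f=1+2\operatorname{Re}(\epsilon z^2+\epsilon^2tz^4)$ with $t\in\mathbb Q(i)\setminus\{0\}$. Then $[f]$ has only even frequencies, and its coefficient at $k=4\beta$ is
$$\epsilon^{4\beta}\big(|t|^{2\beta}P(t)/t^\beta+O(\epsilon^2)\big),$$
where $P(t)$ is the coefficient of $y^{2\beta}$ in $(1+y+ty^2)^\alpha$. Since $\alpha>\beta$, both $t^\beta$ and $t^{\beta-1}$ occur in $P$. So $P(t)/t^\beta$ is a nonconstant polynomial in $1/t$.

We can therefore choose four such averages $E_1,\dots,E_4\in\Sigma_4$, of degree $4\beta$, whose leading coefficients positively span $\mathbb C$. All coefficients of $[(2+\mathsf c)^4]$ up to degree $4\beta$ are positive. Adding to it a suitable nonnegative combination of the $E_i$ gives $E_0\in\Sigma_4$ of degree exactly $4\beta-1$.

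For $k>(4\beta)^2$, write $k=4\beta N-j$ with $0\le j<4\beta$, so that $j<N$. The four products $E_iE_1^{N-j-1}E_0^j\in\Sigma_{4N}$ have degree $k$, and their leading coefficients positively span $\mathbb C$. If $4\mid n$, we can thus cancel leading terms successively and reduce any $[f]$, with $f\in\mathcal P_n$ positive, to degree at most $(4\beta)^2$ by adding elements of $\Sigma_n$.

The rotation-invariant elements of $\Sigma$ of degree at most $(4\beta)^2$ span a finite-dimensional space. Let $T_*$ be the sum of a basis chosen among them. Its diagonal is constant. For all large $n$ divisible by $4$, we have shown that
$$K\in\Sigma_n-\Sigma_n\ \Longrightarrow\ CT_*\pm K\in\Sigma_n\ \text{ for some }C.\tag{2.4}$$

*Step 2: a norm estimate.* On $\mathcal A$, define the seminorm $|K|_*:=\inf\{C\in\mathbb Q_+:CT_*\pm K\in\Sigma\}$. It satisfies $|KK'|_*\le|T_*^2|_*|K|_*|K'|_*$, because
$$2(CC'T_*^2\pm KK')=(CT_*+K)(C'T_*\pm K')+(CT_*-K)(C'T_*\mp K').$$
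For $f\in\mathcal P$, put $f^+:=\alpha f(z)+\beta f(w)$ and $f^-:=f(z)-f(w)$. The kernel $f^+$ is the coefficient of $\epsilon$ in $T(1+\epsilon f)$, so it lies in $\mathcal A$. We also have
$$\alpha\beta f^-g^-=\nu(fg)^+-f^+g^+,\qquad(\alpha-\beta)f^-g^-=f^+g^-+g^+f^--\nu(fg)^-.$$
The first identity puts products of two differences in $\mathcal A$. The second, multiplied by a further difference, does the same for products of three.

A trigonometric monomial in $(z,w)$ of total degree $k$ is a polynomial of degree at most $k$ in $\mathsf c^\pm,\mathsf s^\pm$, with absolute coefficient sum at most $C^k$. After multiplication by $\Delta$, every term contains at least two differences. In the analogous expansion of $f^+$, the terms with exactly one difference cancel. All resulting terms are products of elements of a fixed finite subset of $\mathcal A$. Hence we can fix $\rho$ so large that
$$|\Delta U|_*\le C\|U\|_\circ,\qquad|f^+|_*\le C\|f\|$$
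for all polynomial $U$ and $f$.

Call a kernel *balanced* if $\beta\,\partial_1K=\alpha\,\partial_2K$ on the diagonal. The balanced kernels form a ring containing all $T(f)$. If $K$ is balanced, the division in Lemma 2.1(iii) applies to $K-(\operatorname{dg}K)^+/\nu$. Therefore
$$K\in\mathcal A\quad\text{and}\quad|K|_*\le C\|K\|\qquad\text{for every balanced polynomial }K.\tag{2.5}$$

*Step 3: denominators.* By (2.5), we can fix $\epsilon_1$ so that $T(\chi)T_*-\frac12T_*\in\Sigma$ whenever $\|\chi-1\|\le\epsilon_1$. By induction, each $D\in\mathcal D$ has a rational $c_D>0$ with
$$T(D)T_*-c_DT_*\in\Sigma.\tag{2.6}$$

Let $K$ be balanced, with $T(D)K$ polynomial. For $f\in\mathcal P$ close to $1/D$, the balanced polynomial kernel $K':=T(Df)K$ is arbitrarily close to $K$. Apply (2.5) to $K'$ and to $T(D)(K-K')$, and use (2.6) to absorb the latter. This gives
$$T(D)(C_*T_*+K)\in\Sigma,\tag{2.7}$$
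where $C_*$ depends only on an upper bound for $\|K\|$, and not on $D$.

*Step 4: the kernel $H$.* Let $G$ be exact with $\|G\|\le\epsilon_0:=1$, let $\Lambda$ be the associated primitive, and put $\kappa_0:=8+2\Lambda-\operatorname{dg}G$. Choose a common denominator $D\in\mathcal D$ for $G,\Lambda,\kappa_0$ and $\mathcal E$, of degree $d$. Put $\mathcal W_0:=D^{-\beta}\mathcal P_{n_0}$, with $n_0\ge\beta d$ large.

The norm of $\log(8+2\Lambda)$ is bounded by an absolute constant. The same is then true of the outer function $g$ with $|g|^2=8+2\Lambda$. By the Fejér–Riesz theorem, $\operatorname{Re}g$ and $\operatorname{Im}g$ lie in the real span of $\mathcal W_0$.

Lemma 2.1(ii) provides a kernel that is positive definite on $\mathcal W_0$ and has diagonal $8+2\Lambda$. Take a convex combination of it, with small weight, and $\operatorname{Re}(g(z)\overline{g(w)})$, and round. We obtain $H_1$, positive definite on $\mathcal W_0$, with the same diagonal and with norm bounded by an absolute constant.

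The kernel $K:=G-H_1+\kappa_0(w)$ satisfies $\operatorname{dg}K=\operatorname{dg}\partial_1K=0$, so it is balanced. Thus (2.7) holds with $C_*$ independent of $G$. Take a large $n$, divisible by $4$, such that (2.4) holds and both (2.6) and (2.7) hold in $\Sigma_n$.

The kernel $H_2:=[(2+\mathsf c)^{n-d}]$ is positive definite on $\mathcal P_{\beta(n-d)}$ and has a constant diagonal $c_2$. Moreover, $T(D)(H_2-c_2)\in\Sigma_n-\Sigma_n$. For small rational $\epsilon>0$, relations (2.4), (2.6) and (2.7) therefore give
$$(C_*+1)T_*+K-\epsilon(H_2-c_2)=\sum_lT(f_l/D),\qquad f_l\in\mathcal P_n\text{ positive}.$$
Set
$$h_1:=((f_l/D)^\alpha)_l,\quad y_1:=((f_l/D)^\beta)_l,\quad H:=H_1+\epsilon H_2,$$
$$G_*:=(C_*+1)T_*,\quad d_1:=\operatorname{dg}G_*,\quad\kappa:=\kappa_0+\epsilon c_2.$$
Then (2.2) and (2.3) hold, with $C_0=13$ if $\epsilon c_2\le1$. Finally, $H$ is positive definite on $\mathcal W_0+\mathcal P_{\beta(n-d)}$. Division by $D^\beta$ with remainder shows that this space contains $D^{-\beta}\mathcal P_{\beta n}$, and hence the entries of $y_1$. ∎

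When $p=2$, all coefficients of $[f]$ are nonnegative and Step 1 fails. We use groups whose norms vary along the circle instead.

*Proof for $p=2$.* Put $\epsilon:=1/128$, $\rho:=512$, $\epsilon_1:=1/2$ and $G_*:=0$.

*Step 1: splitting $G$.* Let $\kappa_0:=2\Lambda-\operatorname{dg}G$ and $G_1:=G+\kappa_0(w)$. The two partial derivatives of $G_1$ agree on the diagonal. By Lemma 2.1(iii), $G_1(z,w)-G_1(w,z)=\Delta U$ with $U$ antisymmetric. Define
$$S_1:=(\mathsf c(z)-\mathsf c(w))U,\quad S_2:=(\mathsf s(z)-\mathsf s(w))U,\quad S_0:=G_1-\mathsf c(z)S_1-\mathsf s(z)S_2.$$
These kernels are symmetric, $\operatorname{dg}S_1=\operatorname{dg}S_2=0$, and $\|S_l\|_\circ\le C\|G\|$.

*Step 2: a dominating kernel with constant diagonal.* In this step we allow real coefficients. Choose $D\in\mathcal D$ and $n\ge\deg D$ so that $\mathcal W_0:=D^{-1}\mathcal P_n$ contains $\mathcal E$, $\kappa_0$ and the factors of the $S_l$. Put $\mathcal W:=D^{-1}\mathcal P_{n+1}$. Write $D=|D_+|^2$, where the polynomial $D_+$ has no zero in $|z|\le\rho$.

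Let $\Theta$ be the Blaschke product of degree $n$ for the disc $|z|<1/\epsilon$ with denominator $D_+$. In the Hardy space of this disc, the model space $\mathcal V:=\{P/D_+:\deg P\le n\}$ has reproducing kernel (see [6])
$$k_{\mathcal V}=k_0+\Theta(z)\overline{\Theta(w)}=1+\epsilon^2z\bar w\,k_0,\qquad k_0:=\frac{1-\Theta(z)\overline{\Theta(w)}}{1-\epsilon^2z\bar w}.$$
The space $\operatorname{Re}\mathcal V$ is the real span of $\mathcal W_0$. Since $1\in\mathcal V$, its reproducing kernel is $\operatorname{Re}k_{\mathcal V}$ for the inner product in which $1,\epsilon^k\cos k\theta,\epsilon^k\sin k\theta$ are orthonormal. In that inner product, $S_l$ has Hilbert–Schmidt norm at most $C\|S_l\|_\circ$. For a small absolute $\epsilon_0$, it follows that $\pm S_l\preceq\operatorname{Re}k_{\mathcal V}$.

Now put $k_1:=k_0+\Theta(z)\overline{\Theta(w)}/(1-\epsilon^2)$. Its diagonal on $\mathbb T$ is the constant $1/(1-\epsilon^2)$, and
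$$k_{\mathcal V}\preceq k_1\preceq2k_{\mathcal V}\preceq2+2\epsilon^2z\bar wk_1.$$
Define the symmetric kernels
$$K_0:=\operatorname{Re}k_1,\quad L:=\operatorname{Re}(z\bar wk_1),\quad K_1:=-\operatorname{Re}((z+\bar w)k_1),\quad K_2:=-\operatorname{Re}(i(\bar w-z)k_1).$$
Their diagonals lie in $\mathcal P$ and do not depend on $G$. The kernel $1+L$ is positive definite on $\mathcal W$, and
$$K_0+L+\mathsf c(z)K_1+\mathsf s(z)K_2=0.$$
Positivity of $(\epsilon z+\omega)\overline{(\epsilon w+\omega)}k_1$ for $\omega=\pm1,\pm i$ gives $\pm K_l\preceq\epsilon L+K_0/\epsilon$ for $l=1,2$. We also have $\pm S_l\preceq K_0\preceq2+2\epsilon^2L$. Hence the five kernels
$$H:=1+\tfrac12L+K_0+S_0,\qquad H_l^\pm:=16\epsilon L+16/\epsilon\pm4(K_l+S_l)\quad(l=1,2)$$
are positive definite on $\mathcal W$. With $m_1^\pm:=1\pm\mathsf c/8$ and $m_2^\pm:=1\pm\mathsf s/8$, they satisfy
$$H+\sum_{l,\pm}m_l^\pm(z)H_l^\pm=G_1+1+64/\epsilon.\tag{2.8}$$
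The diagonals of the $H_l^\pm$ do not depend on $G$, and $\operatorname{dg}H<5$. Round the five kernels, preserving (2.8) and the diagonals of the $H_l^\pm$.

*Step 3: the groups.* Take $k\ge2\rho$ divisible by $\mu(1-\gamma)$. The Fourier coefficients of $(1+\mathsf c/k)^k$ satisfy $c_0<3$ and $c_1\ge1/2$. Averaging its translates against the positive density $1\pm\frac{c_0}{8c_1}\cos\phi$ gives $c_0m_1^\pm$, and $c_0m_2^\pm$ arises likewise. By Lemma 2.1(i), each $m_l^\pm$ is thus a positive rational combination of fixed functions $\chi_j^k$, where $\chi_j=1+\cos(\theta-\phi_j)/k\in\mathcal D$.

Substitute these combinations into (2.8). By Lemma 2.1(ii), the coefficient of $\chi_j(z)^k$ has the form $\langle y_j(z),y_j(w)\rangle$ with entries in $\mathcal W$, and its diagonal does not depend on $G$. It remains to put $N_j:=\chi_j^{k/(1-\gamma)}$, $h_j:=\chi_j^ky_j$, $d_j:=\|h_j\|_2^2$ and $\kappa:=\kappa_0+1+64/\epsilon$. ∎

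### 2.3 Approximation by ridge sums

Let $\psi(t):=\varphi(t,1)$. For $t>0$,
$$\psi''(t)=2t^{p-2}(1+t^p)^{\gamma-2}\big(p-1-(1-q)t^p\big).\tag{2.9}$$
A *ridge sum* is a function $\Psi=Q+\sum w_i\psi(\ell_i)$ on $\mathbb R^d$, where $Q$ is a convex quadratic, $w_i>0$, and each $\ell_i$ is affine with $\ell_i(0)>0$. We also require $|\ell_i/\ell_i(0)-1|<\epsilon_2$ on a large closed complex polydisc $\mathbf B$, specified in the proof below. Here $\epsilon_2$ is a fixed constant, small compared with $\epsilon_1$. The first step of the proof adapts a standard argument for neural networks [12].

**Lemma 2.2.** *Let $\bar\xi=(\mathsf c,\mathsf s,\dots)\in\mathcal P^d$ have constant Euclidean length $R$. Let $g\in\mathcal R^d$ be such that $\langle g,\bar\xi'\rangle$ has mean zero. For all $L,\epsilon>0$, there is a ridge sum $\Psi$ with $\|\nabla\Psi(\bar\xi)+g\|<\epsilon$ and*
$$B_\Psi(\xi;\bar\xi(z))\ge L\|\xi-\bar\xi(z)\|_2^2\qquad\text{whenever }\xi_1+i\xi_2\in[0,\infty)z.\tag{2.10}$$
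*One may take $Q$ strictly convex, and all coefficients and all $w_i^{1/q}$ rational.*

*Proof.* *Step 1: polynomials are limits of ridge sums.* The uniform closure of the ridge sums on any polydisc $\mathbf B$ is a convex cone containing the affine functions. Suppose that it contains all real polynomials of degree below $k$, where $k\ge2$. For linear $\ell$ and $t>0$, subtract the Taylor polynomial of degree $k-1$ from $\psi(t+\delta\ell)$, divide by $\delta^k$, and let $\delta\downarrow0$. This shows that the closure contains $\psi^{(k)}(t)\ell^k$.

The function $\psi^{(k)}$ takes both signs on $(0,\infty)$. Otherwise, integration from $+\infty$ would give $\psi''$ a constant sign, contrary to (2.9). Powers of linear forms span all forms of degree $k$, so by induction the closure contains every real polynomial.

*Step 2: control at infinity.* By (2.9), $\psi''$ attains a negative global minimum at some $t_0>0$. Up to a positive factor, $\psi'''$ is a quadratic in $t^p$ with leading coefficient $(1-q)(2-q)>0$ and constant term $(p-1)(p-2)\le0$. Its positive root is therefore simple, and $\psi^{(4)}(t_0)>0$.

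Let $\phi_2$ be the positive multiple of $\psi(t_0+t)-\psi(t_0)-\psi'(t_0)t$ with $\phi_2''(0)=-2$. Then $\phi_2+t^2$ is convex. A positive multiple $\phi_4$ of $\phi_2+t^2$ satisfies $\phi_4=t^4+O(t^5)$ at $0$ and $\phi_4\ge c\min\{t^4,t^2\}$ on $\mathbb R$.

Write $\|\xi\|_2^4=\sum_jl_j(\xi)^4$ with real linear forms $l_j$, and put
$$V_\delta(\xi):=\delta^{-4}\sum_j\phi_4(\delta l_j(\xi))+2R^2\delta^{-2}\sum_j\phi_2(\delta\xi_j)+R^4.$$
For small $\delta$ this is a ridge sum, and it tends to $(\sum\xi_j^2-R^2)^2$ locally uniformly on $\mathbb C^d$. Since $\phi_2\ge-t^2$, there is $R_1>R$, independent of small $\delta$, such that $V_\delta(\xi)\ge\|\xi\|_2^2$ for real $\xi$ with $\|\xi\|_2\ge R_1$.

We take $\mathbf B$ of radius larger than $R_1$ and $\|\bar\xi\|$. Uniform convergence on $\mathbf B$ then implies $C^2$ convergence on the real ball of radius $R_1$. It also implies convergence in $\|\cdot\|$ of the gradients evaluated at $\bar\xi$.

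*Step 3: the target polynomial.* Replace $g$ by a Fourier truncation of high degree, which preserves the mean condition, and let $\Lambda'=\langle g,\bar\xi'\rangle$. Extend trigonometric polynomials to polynomials in $\xi^\flat=(\xi_1,\xi_2)$, and set
$$P_0(\xi):=\Lambda(\xi^\flat)+\langle g(\xi^\flat),\xi-\bar\xi(\xi^\flat)\rangle.$$
The vector $\nabla P_0(\bar\xi)-g$ is supported on the first two coordinates and is orthogonal to $\bar\xi'$. It thus equals $f\cdot(\mathsf c,\mathsf s,0,\dots,0)$ for a trigonometric polynomial $f$. For every $M$, the polynomial
$$P:=-P_0+\tfrac12f(\xi^\flat)(\|\xi^\flat\|_2^2-1)+M\big[(\|\xi^\flat\|_2^2-1)^2+\|\xi-\bar\xi(\xi^\flat)\|_2^2\big]$$
satisfies $\nabla P(\bar\xi)=-g$. For $\xi$ as in (2.10) with $\|\xi\|_2\le R_1$, the bracket is at least $c\|\xi-\bar\xi(z)\|_2^2$. So for large $M$, $P$ satisfies (2.10) on this ball with constant $L+3$.

Approximate $P$ closely by a ridge sum $\Psi_1$. Since $\psi''$ is bounded below, $B_{\Psi_1}\ge-C\|\xi-\bar\xi(z)\|_2^2$ everywhere. As $\delta\to0$, the ratio $B_{V_\delta}/\|\xi-\bar\xi(z)\|_2^2$ is at least $-o(1)$ inside the ball and at least $1/8$ outside it. Also $\|\nabla V_\delta(\bar\xi)\|\to0$.

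Hence $\Psi:=\Psi_1+8(C+L+1)V_\delta$ has both required properties for small $\delta$, with $L+1$ in place of $L$. A small change of its coefficients is $C^2$-small on the ball and is $o(\|\xi\|_2^2)$ uniformly outside it. This proves the last assertion. ∎

### 2.4 The construction

We first check that the additional components cannot create a lower minimum. For a small $\eta>0$ that is the $\nu$-th power of a rational, choose vectors $\bar a_j$ such that $\bar a_j$ and $\sigma(\bar a_j)$ have entries in $\mathcal P$ and
$$\|\bar a_j\|_p^p=N_j-\eta d_j.$$
For $p=2$ they exist by Lemma 2.1(ii). For $p<2$ the right side is a positive rational, and hence a sum of $\nu$-th powers of positive rationals.

**Lemma 2.3.** *If $\eta$ is small enough, then for every $L$ there are $c,C_1>0$ with the following property. Let*
$$F_2(u,h)=Q_2(u,h)+\sum_j\varphi(a_j,h_j),$$
*where $Q_2\ge0$ is a convex quadratic in any number of variables and the $a_j$ are disjoint subvectors of $u$. Suppose that at a point $(\bar u,\bar h)$, for some $z\in\mathbb T$,*
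$$a_j=\bar a_j(z),\quad\|h_j\|_p^p=\eta d_j(z),\quad Q_2\le C_0\eta,\quad\nabla_hF_2=0,\quad\|\nabla_uF_2\|_2\le L.$$
*Then, for all $(u,h)$,*
$$B_{F_2}((u,h);(\bar u,\bar h))\ge c\min\{1,\|h-\bar h\|_2^2\}-C_1\|u-\bar u\|_2^2.$$

*Proof.* Put $s_j:=\|h_j\|_p$, $\bar s_j:=\|\bar h_j\|_p$ and $B_j:=B_{\|\cdot\|_p^p}(h_j;\bar h_j)$. By (2.1), the $j$-th penalty contributes at least
$$cB_j-C(s_j^p-\bar s_j^p)^2-C(\|a_j\|_p^p-\|\bar a_j\|_p^p)^2,$$
with constants depending only on $p,q,N_j$. If $s_j,\bar s_j\le r_0$, Hölder's inequality gives
$$B_j\ge s_j^p-\bar s_j^p-p\bar s_j^{p-1}(s_j-\bar s_j)\ge\tfrac{p-1}{2p}r_0^{-p}(s_j^p-\bar s_j^p)^2.$$
In the same range, $B_j\ge\frac{p(p-1)}2r_0^{p-2}\|h_j-\bar h_j\|_2^2$. Fix $r_0$ small, and take $\eta$ so small that $\bar s_j\le r_0$. The claim follows when $\|u-\bar u\|_2\le1$ and all $s_j\le r_0$.

Suppose that some $s_j>r_0$. At $u=\bar u$, the sum of the penalties exceeds its value at $\bar h$ by at least $c(r_0)-C\eta$, while $Q_2$ can drop by at most $C_0\eta$. Fix $\eta$ so that the net gain is positive. Then $B_{F_2}\ge c>0$ whenever $\|u-\bar u\|_2\le r_1$, for some $r_1\le1$ depending on $L$ and the $\bar a_j$.

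Finally, if $\|u-\bar u\|_2>r_1$, then $F_2\ge0$ gives $B_{F_2}\ge-C-L\|u-\bar u\|_2\ge1-C_1\|u-\bar u\|_2^2$. ∎

**Theorem 2.1.** *Let $p\in(1,2]$ and $q\in(0,1)$ be rational. There are an instance $F$ of (1.1) with rational data and $\lambda=2/q$, an analytic curve $X:\mathbb T\to\mathbb R^n$, and rational affine maps $Z_1,Z_2:\mathbb R^n\to\mathbb C$ such that*
$$Z_1(X(z))=z,\qquad Z_2(X(z))=z^2,\qquad F(X(z))=F_*\in\mathbb Q,$$
$$F(x)\ge F_*+c\min\{1,\operatorname{dist}^2(x,X(\mathbb T))\}\qquad\text{for all }x.\tag{2.11}$$
*Moreover, $F$ is analytic near $X(\mathbb T)$.*

*Proof.* *Step 1: the curve.* Fix $\eta$ and $\bar a_j$ as in Lemma 2.3. Let $\bar\xi\in\mathcal P^d$ list $\mathsf c,\mathsf s,\cos2\theta,\sin2\theta$, the entries of the $\bar a_j$, and the monomials in $z$ that occur in $G_*$. Using Lemma 2.1(ii), append entries that make its length constant.

Let $g_0\in\mathcal R^d$ equal $2N_j^{\gamma-1}\sigma(\bar a_j)$ in the positions of $\bar a_j$, and zero elsewhere. Choose $g\in\mathcal R^d$ with
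$$\langle\bar\xi(z),g(w)\rangle=\langle\bar\xi(z),g_0(w)\rangle+2\eta G_*(z,w).$$
Apply Proposition 2.1 with $G=0$, call its kernel $H_0$, and differentiate (2.2) in $z$ on the diagonal. This gives
$$2\operatorname{dg}\partial_1G_*=(\operatorname{dg}H_0)'+\tfrac2p\sum_jN_j^{\gamma-1}d_j'.$$
Since $\langle\bar\xi',g_0\rangle=\frac2p\sum_jN_j^{\gamma-1}(N_j-\eta d_j)'$, we obtain
$$\langle\bar\xi',g\rangle=\Big(\tfrac2q\sum_jN_j^\gamma+\eta\operatorname{dg}H_0\Big)'.\tag{2.12}$$

Let $C_1$ be given by Lemma 2.3 for $L=\|g\|+1$. Choose $\epsilon\le1/2$ with $\epsilon(\|\bar\xi\|+1)\le\eta\epsilon_0$. By (2.12), Lemma 2.2 applies. Let $\Psi=Q+\sum w_i\psi(\ell_i)$ be the ridge sum it gives for $\epsilon$ and $L=C_1+3$.

*Step 2: turning ridges into groups.* Fix $i$. Choose $f_0,\chi\in\mathcal P$ very close to $\ell_i(\bar\xi)^{1/\alpha}$ and $(1+\ell_i(\bar\xi)^p)^{1/\mu}$, respectively. As $\epsilon_2$ is small, $\chi$ is a rational multiple of an element of $\mathcal D$. Lemma 2.1(iv) gives
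$$\chi^\mu=f_0^\nu+N^{-1}\sum_{l=1}^{N'}f_l^\nu,$$
with every $f_l$ ($l\ge1$) and $N'/N$ as close to $1$ as we wish. For a small rational $\tau>0$, introduce variables $o_i=(o_{i0},\dots,o_{iN'})$ and the vector
$$Y_i(\xi,o_i):=\Big(\ell_i(\xi)+\tau o_{i0},\ N^{-1/p}\big(1+\tau\sqrt N\,o_{il}\big)_{l=1}^{N'}\Big).$$
Define $\bar o_i$ by $Y_i(\bar\xi,\bar o_i)=(f_0^\alpha,(N^{-1/p}f_l^\alpha)_l)$, so that $\|Y_i\|_p^p=\chi^\mu$ along the curve. Put $u:=(\xi,o)$, $\bar u:=(\bar\xi,\bar o)$ and
$$F_1(u):=Q(\xi)+(C_1+2)\|o\|_2^2+\sum_iw_i\varphi(Y_i).$$

Both $F_1(\bar u)$ and the entries of $\nabla F_1(\bar u)$ lie in $\mathcal R$. For $l\ge1$, the derivative of $\varphi(Y_i)$ in $o_{il}$ is $2\tau N^{-1/2}\chi^{\mu(\gamma-1)}f_l^\beta$. Thus the gradient of the penalties in $o$ has norm $O(\tau)$, uniformly in $N$.

Take $\tau$ small, and then take the approximations so accurate that $\|\bar o\|$ is small. Padding $g$ and $g_0$ with zeros, we get $\|\bar u\|\le\|\bar\xi\|+1$ and
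$$\|\nabla F_1(\bar u)+g\|\le2\epsilon.\tag{2.13}$$
We claim that we can also ensure
$$B_{F_1}(u;\bar u(z))\ge(C_1+1)\|u-\bar u(z)\|_2^2\qquad\text{if }\xi_1+i\xi_2\in[0,\infty)z.\tag{2.14}$$

To see this, write $\varphi(Y_i)=\varphi((\ell_i(\xi),1)+t_i(o))$. Here $t_i$ has first entry $\tau o_{i0}$, and its second entry is the $\ell_p$ norm of the last $N'$ entries of $Y_i$, minus one. The map $t$ is $2\tau$-Lipschitz, the second entries are convex, and $\bar t:=t(\bar o)$ is as small as we wish. Consider
$$\Phi(\xi,t):=\sum_iw_i\big[\varphi((\ell_i(\xi),1)+t_i)-\psi(\ell_i(\xi))\big].$$
For small $\bar t$, there is a constant $C_2$ depending only on $\Psi$ such that
$$B_\Phi((\xi,t);(\bar\xi,\bar t))\ge-2\|\xi-\bar\xi\|_2^2-C_2\|t-\bar t\|_2^2.$$
Within a small fixed distance of $(\bar\xi,\bar t)$, this follows from Taylor's formula, because $\nabla^2\Phi$ is bounded and $\nabla^2_{\xi\xi}\Phi=O(\|t\|_2)$. Beyond that distance, it follows from the global bound $|\Phi|\le C\|t\|_2$ and from $\nabla_\xi\Phi(\bar\xi,\bar t)=O(\|\bar t\|_2)$.

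At the base point, $\Phi$ increases in the second entries of $t$. Their convexity in $o$ therefore adds a nonnegative term to $B_{F_1}$. With $4C_2\tau^2\le1$, (2.10) now gives (2.14).

*Step 3: exact stationarity.* Put $e:=\frac12(\nabla F_1(\bar u)+g_0)$ and
$$G(z,w):=-\langle\bar u(z),e(w)\rangle-\eta G_*(z,w)=-\tfrac12\big\langle\bar u(z),(\nabla F_1(\bar u)+g)(w)\big\rangle.$$
By (2.12), $G$ is exact, and by (2.13), $\|G\|\le\eta\epsilon_0$. Apply Proposition 2.1 to $G/\eta$, with $\mathcal E$ the set of entries of $e$, and rescale. We obtain
$$H(z,w)+\sum_j\langle\bar h_j(z),y_j(w)\rangle=-\langle\bar u(z),e(w)\rangle+\kappa(w),\tag{2.15}$$
where $\|\bar h_j\|_p^p=\eta d_j$, $y_j=N_j^{\gamma-1}\sigma(\bar h_j)$ and $\operatorname{dg}H\le C_0\eta$.

Write $H=\zeta(z)^\top M\zeta(w)$ with $M\succ0$. There are rational $A_j,E,b_0$ with $y_j=A_j^\top\zeta$, $e=-E^\top\zeta$ and $\kappa=b_0^\top\zeta$. The entries of $\zeta$ are linearly independent, so (2.15) says that
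$$M\zeta=b_0+E\bar u-\sum_jA_j\bar h_j.$$
Define
$$F_2(u,h):=\Big\|b_0+Eu-\sum_jA_jh_j\Big\|_{M^{-1}}^2+\sum_j\varphi(a_j,h_j).$$
Along the curve $(\bar u,\bar h)$, the quadratic term equals $\operatorname{dg}H$, and
$$\nabla_{h_j}F_2=-2A_j^\top\zeta+2y_j=0,\qquad\nabla_u(F_1+F_2)=2e+2E^\top\zeta=0.$$
So $F_1+F_2$ is stationary along the curve, and hence constant on it. The constant belongs to $\mathcal R$ and is therefore rational.

*Step 4: global minimality.* Given $(u,h)$, choose $z$ with $\xi_1+i\xi_2\in[0,\infty)z$. By (2.13), $\|\nabla_uF_2\|_2\le\|g\|+1$ on the curve, so Lemma 2.3 applies. Adding it to (2.14) shows that $F_1+F_2$ exceeds its value on the curve by at least
$$\|u-\bar u(z)\|_2^2+c\min\{1,\|h-\bar h(z)\|_2^2\}.$$

Take as groups the vectors $w_i^{1/q}Y_i$ and $(a_j,h_j)$. Together with the remaining entries of $\xi$, they form a rational affine coordinate system. These remaining entries are not penalized, and the quadratic part is strictly convex in them. Minimizing over them makes them rational affine functions of the groups, which provides $Z_1$ and $Z_2$.

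The quadratic that is left is rational, convex and bounded below. Up to a rational constant, it therefore equals $\|Ax-b\|_2^2$ with rational $A,b$. This proves (2.11). Along the curve all groups are nonzero, and for $p<2$ all components are positive. Hence $F$ is analytic there. ∎

## 3 Solution sets and their consequences

In Sections 3.1 and 3.2, $p$ and $q$ are as in Theorem 2.1. A *circle system* is a finite system of equations in unknowns $z_1,\dots,z_N\in\mathbb T$ that are real-affine in the $z_j$ and $z_j^2$.

Given such a system, take $N$ independent copies of the instance in Theorem 2.1 and add the squared residuals of the equations, written through $Z_1$ and $Z_2$. The result is again an instance of (1.1). Its minimum is attained, and it equals $NF_*$ exactly when the system is solvable. In that case its global minima are the points $(X(z_1),\dots,X(z_N))$ with $(z_j)$ solving the system.

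### 3.1 Universality

The first equation in the next proof describes the contraparallelogram of linkage theory (see [10]). The second removes its unwanted branch.

**Lemma 3.1.** *There is a circle system in $w,w'$ and auxiliary unknowns which, for all $w,w'\in\mathbb T$, has exactly one solution. In this solution, a designated unknown equals $ww'$.*

*Proof.* Let $0<|a|<1$, $M_a(u):=(u-a)/(1-\bar au)$ and $u:=w'/w$. Consider
$$z_1-w'=\bar az_2-aw,\qquad z_1^2+w'^2-\bar a^2z_2^2-a^2w^2=2(1-|a|^2)z_3.$$
Squaring the first equation turns the second into $z_1w'=|a|^2z_2w+(1-|a|^2)z_3$. Strict convexity of the disc forces $z_1w'=z_2w=z_3$. The unique solution is therefore
$$z_1=wM_a(u),\qquad z_2=w'M_a(u),\qquad z_3=w^2uM_a(u).$$

Use this system with $a=1/2$ and with $a=i/2$. Use it a third time on the pair $(w,wM_{1/2}(u))$, with $a=M_{1/2}(i/2)$. Up to unimodular constants, we obtain unknowns equal to $w^2f_j(u)$, where
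$$f_1=uM_{1/2},\qquad f_2=uM_{i/2},\qquad f_3=M_{1/2}M_{i/2}.$$
If $\sum c_jf_j$ is constant, its poles at $2$, $2i$ and $\infty$ give
$$2c_1+\tfrac{3-5i}4c_3=0,\qquad2ic_2+\tfrac{-5+3i}4c_3=0,\qquad2c_1+2ic_2=0,$$
so all $c_j$ vanish. Hence $1,f_1,f_2,f_3$ form a basis of the rational functions with at most simple poles at these three points and no other poles. The function $u$ is one of them. Thus $ww'=w^2u$ is a fixed linear combination of $w^2$ and the $w^2f_j(u)$, and we set a last unknown equal to it. ∎

**Theorem 3.1.** *Every nonempty compact real algebraic set $Z$ is homeomorphic to the solution set of an instance of (1.1) whose group sizes are bounded in terms of $p$ and $q$.*

*Proof.* By Lemma 3.1 and conjugation, every Laurent monomial can be represented with uniquely determined auxiliary unknowns. So it suffices to realize $Z$ as a subset of a torus defined by polynomial equations.

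By Schmüdgen's theorem [17], a polynomial positive on a compact real algebraic set agrees there with a sum of squares. Apply this to $R^2-\|t\|_2^2$ for large $R$, adjoin the squared polynomials as new coordinates, and rescale. We may then assume that $Z$ lies in the unit sphere of $\mathbb R^d$.

Homogenize the equations of $Z$, including that of the sphere. They define a complex projective set $Z_{\mathbb C}$ whose real points are exactly $Z$. Put $l_0:=t_0$ and $l_j:=2t_0+t_j$ for $j\ge1$. On the part $U\supseteq Z$ of $Z_{\mathbb C}$ where no $l_j$ vanishes, the map $\iota:=([l_j:l_k])_{j<k}$ is an injection into a product of projective lines. The closure $Y$ of $\iota(U)$ is algebraic.

A real point of $Y$ is a limit of points $\iota(t^n)$ with $t^n\to t^*\in Z_{\mathbb C}$. Choose $k$ with $l_k(t^*)\ne0$. All ratios $l_j(t^*)/l_k(t^*)$ are real, so $t^*\in Z$ and the point equals $\iota(t^*)$. Hence the real points of $Y$ are exactly $\iota(Z)$. The Cayley transform carries them to an algebraic subset of a torus. ∎

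By the Nash–Tognoli theorem [3, Chapter 14], every closed smooth manifold is diffeomorphic to a real algebraic set. Each of them therefore occurs as a solution set.

### 3.2 Complexity and slow convergence

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients.

**Corollary 3.1.** *Deciding whether $\min F\le t$, for rational data and rational $t$, is $\exists\mathbb R$-complete.*

*Proof.* Membership follows by introducing variables for the roots that occur in $F$.

For hardness, we use that deciding whether quadratic polynomials have a common zero in the unit ball is $\exists\mathbb R$-complete [16]. A slack variable replaces the ball by a sphere. Represent each variable $t_j$, and each average $(t_j+t_k)/2$, as the real part of an unknown in $\mathbb T$. Since $(\operatorname{Re}z)^2=(1+\operatorname{Re}z^2)/2$, polarization turns the quadratic equations into a rational circle system of polynomial size. ∎

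For $q=0$, one can guess the nonzero groups and solve a least squares problem. So the exact $\ell_{p,q}$ problem is harder than the $\ell_{p,0}$ problem, unless $\mathrm{NP}=\exists\mathbb R$.

**Corollary 3.2.** *For each $d\ge1$, there is an instance with $n=O(d)$ and an isolated global minimum $x^*$ with the following property. For every $v<\frac12\|A\|_2^{-2}$, there is a nonempty open set of initial points from which PGM-GSO converges to $x^*$ and*
$$\|x^k-x^*\|_2\ge c\,k^{-1/(2^d-1)}\qquad(k\ge1).$$

*Proof.* Put $N:=2^d$ and $t_j:=\operatorname{Re}z_j$. Use the circle system $t_{j+1}=t_j^2$ $(j<d)$, $t_d^2=0$, and let $x^*$ correspond to $z_1=\dots=z_d=i$. Setting $t_j=t^{2^{j-1}}$ defines an analytic curve $\Gamma(t)$ through $x^*$ with $F(\Gamma(t))-F(x^*)=t^{2N}$. By (2.11) and the linearized equations, $\ker\nabla^2F(x^*)=\mathbb R\Gamma'(0)$.

If $x^k$ is near $x^*$, comparison with $x^*$ in (1.2) shows that $x^{k+1}$ is near $x^*$. By the implicit function theorem, $x^{k+1}=\mathcal T(x^k)$ for an analytic map with $\mathcal T'(x^*)=(S+\nabla^2F(x^*))^{-1}S$. This derivative fixes $\Gamma'(0)$ and is a strict $\|\cdot\|_S$-contraction of the $S$-orthogonal complement. Moreover, (1.2) gives $\|\mathcal T(\Gamma(t))-\Gamma(t)\|_S^2\le2t^{2N}$.

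Write $x^k=\Gamma(\tau_k)+y^k$, with $y^k$ in that complement. Near $x^*$ there is $\omega<1$ such that
$$|\tau_{k+1}-\tau_k|\le C|\tau_k|^N+\|y^k\|_S,\qquad\|y^{k+1}\|_S\le C|\tau_k|^N+\omega\|y^k\|_S.$$
Since $N\ge2$, the open condition $\|y^k\|_S<\frac{2C}{1-\omega}|\tau_k|^N$ is preserved near $x^*$. Under it, $|\tau_{k+1}|^{1-N}\le|\tau_k|^{1-N}+C'$, which gives the lower bound.

Iterates that start close to $x^*$ remain close, because the minimum is strict, $F$ decreases and the steps are small. Their cluster points are critical. By the Łojasiewicz inequality, $x^*$ is the only critical point nearby, so they converge to it. ∎

For $p<2$, all components of $x^*$ are nonzero. The activeness assumption of [8] therefore gives no protection at any rational $p\in(1,2)$, however close to $1$.

### 3.3 Irrational regularization orders

We use two known results about meromorphic germs in one variable.

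- **Ax [2].** If $y_1,\dots,y_l$ ($l\ge1$) are analytic and $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(y_j,e^{y_j}:j\le l)$ has transcendence degree at least $l+1$ over $\mathbb C$.
- **Rosenlicht [15, Proposition 4].** If constants $c_j$ are $\mathbb Q$-linearly independent and $\sum c_j\,\partial u_j/u_j=0$ for every derivation $\partial$ over the constants, then all $u_j$ are constant.

**Theorem 3.2.** *If $p>1$ is rational and $q\in(0,1)$ is irrational, the solution set of (1.1) is finite.*

*Proof.* Two solutions with the same group norms coincide, since otherwise their midpoint would have a smaller value. The solution set is definable in the real exponential field, so it is a finite union of analytic cells with constant sign pattern [5].

If it is infinite, it therefore contains an analytic arc $x(t)$ with constant signs along which the functions $N_i:=\|x_{\mathcal G_i}\|_p^p$ are not all constant. Discard the zero components, and put $P_i:=N_i^\gamma$ with $\gamma=q/p\notin\mathbb Q$.

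Let $\partial$ be any $\mathbb R$-derivation of the field of real meromorphic germs at $t=0$. Since $p$ is rational, $\partial$ obeys the chain rule for $|x_l|^p$. Stationarity and the constancy of $F(x(t))$ then give
$$\sum_iP_i\,\omega_i(\partial)=0,\qquad\omega_i(\partial):=\frac{\partial P_i}{P_i}-\gamma\frac{\partial N_i}{N_i}.$$
For $\partial_0=d/dt$ we have $\omega_i(\partial_0)=0$, and hence $\partial_0\omega_i(\partial)=\omega_i([\partial_0,\partial])$. By induction, $\sum_iP_i^{(k)}\omega_i=0$ for all $k$. Expand the $P_i$ in a basis of their real span, whose Wronskian is nonzero. It follows that $\sum_ic_i\omega_i=0$ for every value $c=P(t')$.

Let $\mathcal F$ be the space of real analytic germs modulo constants, and put $n_i:=\log(N_i/N_i(0))$. Write the numbers $c_i,\gamma c_i$ as integer combinations of $\mathbb Q$-independent numbers. Rosenlicht's result gives
$$\sum_i(\gamma n_i)\otimes c_i=\sum_in_i\otimes(\gamma c_i)\quad\text{in }\mathcal F\otimes_{\mathbb Q}\mathbb R.$$
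Choose a field automorphism $\tau$ of $\mathbb C$ with $\tau(\gamma)\ne\gamma$, and apply $f\otimes c\mapsto\tau(f(t)-f(0))c$. We get
$$\sum_i\tau(n_i(t))P_i(t')=0\qquad\text{for all small }t,t'.\tag{3.1}$$

Let the vectors $n(t)$ span a space of dimension $e\ge1$. Let the columns of an integer matrix $B$ be a basis of the smallest rational subspace containing them, of dimension $l$. Write $\gamma n(t)=By(t)$. The $y_j$ are $\mathbb Q$-independent modulo constants, and they generate a field of transcendence degree at most $e$.

The vectors $\tau(n(t))$ span an $e$-dimensional subspace of $B\mathbb C^l$. Thus (3.1) gives $e$ Laurent polynomial equations for $(e^{y_1},\dots,e^{y_l})$. Their differentials at $(1,\dots,1)$ are independent, because $B^\top\operatorname{diag}(P(0))B\succ0$. So the $e^{y_j}$ generate a field of transcendence degree at most $l-e$. The total is at most $l$, contrary to Ax's theorem. ∎

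## 4 Third-order growth for $\ell_{1,q}$ regularization

When $p=1$, the function in (2.9) no longer changes sign, and the fourth-derivative argument of [8] applies. At a zero component it applies only in one-sided directions. We show that this costs exactly one order of growth.

**Theorem 4.1.** *Let $p=1$ and $0<q<1$. Let $x^*$ be any local minimum of (1.1), and define the polytope*
$$\mathcal X:=\{x:\ Ax=Ax^*,\ \|x_{\mathcal G_i}\|_1\le\|x^*_{\mathcal G_i}\|_1\text{ for all }i\}.$$

(i) *Near $x^*$, we have $F(x)\ge F(x^*)+c\operatorname{dist}^3(x,\mathcal X)$.*

(ii) *Every sequence generated by PGM-GSO that converges to $x^*$ satisfies*
$$F(x^k)-F(x^*)=O(k^{-3}),\qquad\|x^k-x^*\|_2=O(k^{-1}).$$

*Proof.* Consider the groups that vanish at $x^*$. Near $x^*$, setting them to zero lowers $F$ by at least the distance moved, since $q<1$. They also vanish at $x^k$ for large $k$, because nonzero groups of the iterates have norms bounded away from zero [8, Lemma 3.1]. We may therefore delete them.

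Fix one of the finitely many closed orthants containing $x^*$, and let $K$ be its tangent cone at $x^*$. For small $d\in K$, put $\omega_0:=Ad$, and let $\omega_i$ be the relative change of $\|x_{\mathcal G_i}\|_1$ from $x^*$ to $x^*+d$. Then $\omega=Ld$ with $L$ linear, and
$$F(x^*+d)-F(x^*)=\Phi(\omega)=\Phi_1(\omega)+\Phi_2(\omega)+\Phi_3(\omega)+\Phi_4(\omega)+O(\|\omega\|_2^5).$$
Here $\Phi$ is analytic, $\Phi_j$ is homogeneous of degree $j$, and
$$\Phi_2=\|\omega_0\|_2^2-\sum_ic_i\omega_i^2,\qquad\Phi_4=-\sum_ic_i'\omega_i^4,\qquad c_i,c_i'>0.$$

By local minimality, $\Phi_1\ge0$ on the polyhedral cone $LK$, and $\Phi_2\ge0$ on its face $\{\Phi_1=0\}$. By Hoffman's bound [7], each $\omega\in LK$ lies within $C\Phi_1(\omega)$ of this face. Hence $\Phi_2\ge-C\|\omega\|_2\Phi_1$. For small $\omega\in LK$, this gives
$$\Phi_1+\Phi_2\ge0,\qquad\Phi_1+3\Phi_2\ge0.\tag{4.1}$$

Suppose that $\Phi_1=\Phi_2=0$ at some nonzero $\omega\in LK$. Then $\omega_i\ne0$ for some $i\ge1$, so $\Phi_4(\omega)<0$. Minimality along this ray forces $\Phi_3(\omega)>0$.

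We claim that, for small $\omega\in LK$,
$$\Phi(\omega)\ge c\|\omega\|_2^3,\qquad\langle\nabla\Phi(\omega),\omega\rangle\ge\tfrac12\Phi(\omega).\tag{4.2}$$
It suffices to check this along sequences $\omega\to0$ with $\omega/\|\omega\|_2\to\bar\omega$. There are three cases.

- If $\Phi_1(\bar\omega)>0$, both left sides equal $\Phi_1(1+o(1))$.
- If $\Phi_1(\bar\omega)=0<\Phi_2(\bar\omega)$, they equal $\Phi_1+\Phi_2(1+o(1))$ and $\Phi_1+2\Phi_2(1+o(1))$, respectively.
- Otherwise $\Phi_3(\bar\omega)>0$. Then $\Phi=\Phi_1+\Phi_2+\Phi_3(1+o(1))$ and $2\langle\nabla\Phi,\omega\rangle-\Phi=\Phi_1+3\Phi_2+5\Phi_3(1+o(1))$, and (4.1) applies.

This proves (4.2). By Hoffman's bound again, there is $\hat d\in K\cap\ker L$ with $\|d-\hat d\|_2\le C\|\omega\|_2$. Since $\hat x:=x^*+\hat d\in\mathcal X$, assertion (i) follows.

For (ii), put $r_k:=F(x^k)-F(x^*)$ and take $d=x^{k+1}-x^*$. The directional derivative of $F$ at $x^{k+1}$ along $\hat x-x^{k+1}$ is $-\langle\nabla\Phi(\omega),\omega\rangle$. Optimality in (1.2) and (4.2) yield
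$$\tfrac12r_{k+1}\le C\|x^{k+1}-x^k\|_2\,r_{k+1}^{1/3}.$$
Consequently,
$$r_k-r_{k+1}\ge\tfrac12\|x^{k+1}-x^k\|_S^2\ge c\,r_{k+1}^{4/3}.$$
As in [1], $r_k^{-1/3}$ then increases by at least a fixed amount per step, unless $r_k$ reaches zero. Thus $r_k=O(k^{-3})$. Finally,
$$\sum_{j=k}^{2k-1}\|x^{j+1}-x^j\|_2\le C\sqrt{kr_k}=O(k^{-1}),$$
and summing over $k,2k,4k,\dots$ gives the second estimate. ∎

If $x^*$ is a global minimum, then so is every point of $\mathcal X$. By (i) and compactness, the solution set for $p=1$ is a finite union of polytopes. The following example shows that all three exponents in Theorem 4.1 are attained.

**Example 4.1.** Take a single group in $\mathbb R^2$, with
$$A=I,\qquad\lambda=\frac1{q(1-q)},\qquad b=\Big(1+\frac{\lambda q}2,\ \frac{\lambda q}2\Big)^{\!\top},\qquad x^*=(1,0)^\top.$$
For small $d$ with $d_2\ge0$,
$$F(x^*+d)-F(x^*)=\tfrac12(d_1-d_2)^2+\tfrac{2-q}6(d_1+d_2)^3+O((d_1+d_2)^4).$$
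If $d_1+d_2\le0$, then $|d_1-d_2|\ge|d_1+d_2|$. Moreover, $F(x_1,x_2)\ge F(x_1,|x_2|)$. So $x^*$ is a strict local minimum, $\mathcal X=\{x^*\}$, and the growth along the ray $d=(t,t)$, $t>0$, is exactly cubic.

On this ray, $\nabla F=(2(2-q)t^2+O(t^3))(1,1)^\top$. By (2.1) with exponent $q$, we have $B_F(y;x)\ge-2\lambda\|y-x\|_2^2$ for all $y$ and all $x$ on the ray. Hence, for $1/v>2+4\lambda$, a stationary point of (1.2) on the ray is its unique global minimizer.

Iterates that start on the ray near $x^*$ therefore stay on it and satisfy $t_k=t_{k+1}+ct_{k+1}^2+O(t_{k+1}^3)$. Thus $t_k\sim1/(ck)$, and $F(x^k)-F(x^*)$ has exact order $k^{-3}$.
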